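\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\eps}{\varepsilon}

\title{Fairness That Does Not Drift:\\ Can Calibration and Equal Error Rates Be Sustained?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk scores are audited on the cases they actually scored, and those cases come from populations that change. Reich and Vijaykumar showed that for a fixed, known population, a calibrated score can induce decisions with equal error rates. We show that this reconciliation needs no model of the population. Cut an adversarial sequence of $T$ cases into blocks of length $W$, which can be as short as order $\log T$. If every block satisfies their feasibility condition in hindsight, with a margin, then an online algorithm keeps both the cumulative calibration error and the deviation from equal error rates within $O(W\log T)$ cases. It is also nearly as accurate as the best fair score refitted to each block in hindsight. For comparison, a fixed score is off by order $\sqrt T$ even on i.i.d.\ data, and calibration alone costs at least $T^{0.54}$ in the worst case. When only base rates drift, we read the minimax error off the ROC diagram. It is $\Theta(\log T)$ inside the feasible region, $\Theta(T)$ outside it, and $\Theta(\sqrt T)$ on its boundary, apart from two edges where the exponent lies strictly between $1/2$ and $2/3$.
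\end{abstract}

\section{Introduction}

A risk score stays in service for years, and it is judged by its record. When \emph{ProPublica} examined COMPAS, it counted the black and white defendants who had been wrongly labeled high risk, and it found unequal error rates \cite{angwin}. The tool's defenders counted how many defendants at each score had reoffended, and they found calibration. When base rates differ, a single algorithmic output generally cannot pass both tests \cite{kmr,chouldechova}. Reich and Vijaykumar \cite{rv} found a way through. They asked for calibration of the score and equal error rates of the thresholded decision, and they identified the \emph{feasible region} of error rates for which both can hold.

Their theorem concerns one known distribution, and the record of a deployed score is a different object. The population is unknown, and it moves, often in response to the decisions themselves. Even if it never moves, sampling noise puts a fixed score about $\sqrt T$ cases off target after $T$ cases. If outcomes are arbitrary, calibration alone costs at least $T^{0.54}$ \cite{dagan}. One would expect a second fairness criterion to make matters worse.

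We prove that the condition which makes the two criteria compatible also removes these obstacles. Suppose that each short block of the data, viewed in hindsight, has the target error rates inside its feasible region with some margin. The blocks may be ordered adversarially, may have nothing in common, and may owe their feasibility to different predictors. Then one online algorithm meets both criteria up to a number of cases that grows only polylogarithmically in $T$ (Theorem~\ref{thm:main}). Its squared error is nearly that of the best fair score fitted separately to each block, after that block's outcomes are known.

The reason is that reconciliation requires informative features, and informative features let a scorer steer. By changing which cases share a score, it can push the outcome frequency at that score up or down, and so repair past errors instead of accumulating them. This has a consequence outside fairness: the polynomial lower bounds for sequential calibration disappear on every sequence whose blocks have even slightly predictive features (Theorem~\ref{thm:cal}). For a noisy binary signal with edge $\sigma$, the total calibration error that must be paid is of order $\sigma^{-2}$, up to a logarithm (Proposition~\ref{prop:quality}).

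Section~2 states these results, and shows that the feasible region is the exact dividing line when base rates drift (Theorem~\ref{thm:rates}). Section~3 gives the algorithm and its analysis, and then treats overlapping groups and unobserved outcomes. The remaining proofs are in the appendix.

\subsection{Related Work}

The closest work is \cite{rv}, which builds on the ROC geometry of Hardt et al.~\cite{hardt}. In sequential settings, Blum et al.~\cite{blum} show that equal error rates can be incompatible with low regret even when every expert is fair. Chzhen et al.~\cite{chzhen} use Blackwell approachability \cite{blackwell} to combine group calibration with demographic parity, at polynomial rates. Asiaee and Aryan \cite{asiaee} study fairness under changing group base rates.

Foster and Vohra \cite{fv} achieved calibration error $O(T^{2/3})$ on arbitrary sequences. Qiao and Valiant \cite{qv} proved the first lower bound above $\sqrt T$, and Dagan et al.~\cite{dagan} improved both sides. Recent papers refine these bounds and characterize the optimal exponent through a combinatorial game \cite{dai,chen,optimal,exponent}. We do not improve that exponent. We show that it ceases to govern the problem once features are informative. Two earlier results obtain very small errors by steering. Gupta and Ramdas \cite{gr} let the forecaster offer two nearby forecasts and be judged on the one closer to the outcome. Qiao and Zheng \cite{qz} treat fair coin flips under a weaker measure, the distance from calibration. We keep the standard measure and commit to one score before the outcome is seen.

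Several of our tools are borrowed. The hyperbolic cosine potential is Spencer's \cite{spencer}, and the learning rule is a form of the multi-scale experts algorithm of Bubeck et al.~\cite{bubeck}. Bounded constraint violation under a Slater condition is familiar in online optimization \cite{yn}. That condition fails here, because errors at scores far from the current population cannot be repaired at all. Lemma~\ref{lem:steer} supplies a substitute in which the gain is proportional to the errors of only those scores that are used.

\section{Theoretical Results}

\subsection{Formal Setting}

Fix the decision-maker's cutoff $\bar p\in(0,1)$. Fix also a target $\alpha=(\alpha_1,\alpha_2)\in(0,1)^2$, consisting of a false positive rate and a true positive rate that all groups are to share. At most $T$ cases arrive, one at a time. Knowing the entire past, nature chooses the group, the features $X_t$ and the outcome $Y_t\in\{0,1\}$ of case $t$. The scorer sees the group and the features, and draws a possibly random score $\hat p_t\in[0,1]$. The decision is $\hat y_t=\one\{\hat p_t\ge\bar p\}$, after which $Y_t$ is revealed. We call the case \emph{accepted} if $\hat y_t=1$.

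For disjoint groups we run one copy of the scorer per group, so until Section~\ref{sec:ext} we consider only the cases of a single group. Its \emph{discrepancy} after $t$ cases is
\begin{equation}\label{eq:D}
D_t=\sum_{v}\Big|\sum_{\tau\le t:\ \hat p_\tau=v}(Y_\tau-v)\Big|
+\Big|\sum_{\tau\le t}(1-Y_\tau)(\hat y_\tau-\alpha_1)\Big|
+\Big|\sum_{\tau\le t}Y_\tau(\hat y_\tau-\alpha_2)\Big|.
\end{equation}
The first term is the standard cumulative calibration error. The other two count the false and true positives by which the group misses the common target. An audit may come at any time, so we study $D^*=\max_{t\le T}D_t$.

The scorer has a finite class $\mathcal F$ of \emph{raw scores}, each mapping features to $\{1,\dots,N\}$. For example, $\mathcal F$ might contain only the COMPAS decile. Let $P$ be a joint law of a raw score and an outcome, with base rate $\mu$. Let $S(P)$ be the convex set of false and true positive rates of randomized classifiers based on the raw score. The \emph{feasible region} $R(P)$ consists of the points $a\in S(P)$ with
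\begin{equation}\label{eq:R}
\mu a_2(1-\bar p)\ge(1-\mu)a_1\bar p,\qquad
\mu(1-a_2)(1-\bar p)\le(1-\mu)(1-a_1)\bar p .
\end{equation}
These inequalities say that the mean outcome is at least $\bar p$ among accepted cases and at most $\bar p$ among rejected ones. By \cite{rv}, some calibrated score has rates $\alpha$ at the cutoff if and only if $\alpha\in R(P)$ and the second inequality is strict.

We say that $P$ has \emph{margin} $\eta$ if
\[
\eta\le\mu\le1-\eta\qquad\text{and}\qquad \alpha+[-\eta,\eta]^2\subseteq R(P).
\]
For such $P$, let $\OPT(P)$ be the infimum of $\E_P(Y-\hat p)^2$ over all randomized functions $\hat p$ of the raw score that are exactly calibrated and have rates exactly $\alpha$. This is the objective of the second stage of the procedure in \cite{rv}.

Cut the sequence into consecutive blocks of $W$ cases. A completed block $b$ is \emph{good} if, for some $f\in\mathcal F$, the empirical law of $(f(X_t),Y_t)$ on the block has margin $\eta$. In that case $\OPT_b$ is the least value of $\OPT$ over such $f$. Other completed blocks are \emph{bad}, and $B$ is their number.

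\subsection{Sustaining Both Criteria}

\begin{theorem}\label{thm:main}
For $\eta,\eps\in(0,1/2]$ there is a constant $C$, polynomial in $1/\eta$ and $1/\eps$, with the following property. Let $T\ge2$ and $W\ge C(N+\ln|\mathcal F|+\ln T)$. Against every strategy of nature, the algorithm of Section~3 satisfies:
\begin{enumerate}[(a)]
\item $D^*\le C(1+B)\,W\ln T$ with probability at least $1-12/T^2$;
\item $\displaystyle \E\sum_t(Y_t-\hat p_t)^2\le \E\Big[W\sum_{b\text{ good}}(\OPT_b+6\eps)+12W(1+B)\Big]+2$.
\end{enumerate}
\end{theorem}

Taking $\eps$ of order $1/\ln T$ makes the excess squared error per case vanish, while $C$ remains polylogarithmic. The factor $W$ in (a) cannot be removed. A good block contains at least $\eta W$ negative outcomes, and nature may present them first. If $x$ of $m$ initial negatives are accepted, then $D_m\ge\bar px+|x-\alpha_1m|\ge\bar p\alpha_1m$.

The theorem makes no statistical assumption, but it specializes to statistical models.

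\begin{corollary}\label{cor:stoch}
Fix one raw score and a convex set $\mathcal P$ of laws, each with margin $\eta$. Suppose that each case is drawn from a law that nature chooses adaptively from $\mathcal P$. A scorer who knows $\eta$, but not $\mathcal P$, can achieve $\E D^*=O(\log^2T)$.
\end{corollary}

When $\mathcal P$ is a single law, this is the setting of \cite{rv} with the distribution unknown. Every fixed scoring rule then has $\E D_T=\Omega(\sqrt T)$, even one fitted to the true distribution, because the last sum in \eqref{eq:D} has nondegenerate i.i.d.\ terms.

\subsection{Relation to Impossibility Results}

Dagan et al.~\cite{dagan} prove two statements about forecasting without features. There is an adversary that forces expected calibration error $\Omega(T^{0.54389})$. There is also a constant $c_0>0$ and a forecaster whose expected calibration error at time $T$ is $O(T^{2/3-c_0})$ against every adaptive adversary.

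Theorem~\ref{thm:main} escapes the lower bound because a good block has informative features, and the next result shows that this is all that calibration needs. Write $p^*$ for the conditional mean of $Y$ given the raw score, and call $P$ \emph{$\eta$-informative} if $\E_P|p^*-\mu|\ge\eta$.

\begin{theorem}\label{thm:cal}
Drop the last two terms of \eqref{eq:D}. In the definition of a good block, replace ``has margin $\eta$'' by ``is $\eta$-informative,'' and put $\OPT(P)=\E_P(Y-p^*)^2$. Then a variant of the algorithm satisfies both conclusions of Theorem~\ref{thm:main}.
\end{theorem}

\subsection{Necessary and Sufficient Conditions}\label{sec:drift}

To see what happens without a margin, we turn to a model in which only the base rate moves. There is one raw score, which we identify with $X$. Given $Y=y$ it has a fixed law $F_y$ that is positive on $\{1,\dots,N\}$. Before each case, nature adaptively and secretly chooses a base rate $\mu_t\in[\mu^-,\mu^+]$, where $0<\mu^-<\mu^+<1$. The case is drawn from the resulting law $P_{\mu_t}$. The scorer knows $F_0$, $F_1$ and $\mu^\pm$. Let $V_T$ be the minimax value of $\E D^*$.

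The polygon $S=S(P_\mu)$ does not depend on $\mu$. With $\beta^\pm=\mu^\pm/(1-\mu^\pm)$, the target lies in $R=\bigcap_\mu R(P_\mu)$ exactly when $\alpha\in S$ and
\begin{equation}\label{eq:drift}
\frac{\alpha_2}{\alpha_1}\ge\frac{\bar p}{\beta^-(1-\bar p)},\qquad
\frac{1-\alpha_1}{1-\alpha_2}\ge\frac{\beta^+(1-\bar p)}{\bar p}.
\end{equation}
These are the inequalities of \cite{rv}, with the extremes of the drift in the role of their two groups. Call $\alpha\in R$ \emph{exceptional} if it lies on the first or last edge of the ROC curve, that is, if
\[
\frac{\alpha_2}{\alpha_1}=\max_x\frac{F_1(x)}{F_0(x)}\qquad\text{or}\qquad
\frac{1-\alpha_2}{1-\alpha_1}=\min_x\frac{F_1(x)}{F_0(x)}.
\]

\begin{theorem}\label{thm:rates}
With constants that depend on the model but not on $T$:
\begin{enumerate}[(i)]
\item if $\alpha$ is in the interior of $R$, then $V_T=\Theta(\log T)$;
\item if $\alpha$ is on the boundary of $R$ and is not exceptional, then $V_T=\Theta(\sqrt T)$;
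\item if $\alpha$ is exceptional, then $V_T=\Omega(T^{0.54})$ and $V_T=O(\sqrt T+T^{2/3-c_0}\log T)$;
\item if $\alpha\notin R$, then $V_T=\Theta(T)$.
\end{enumerate}
\end{theorem}

The decision-maker's loss is linear in $\alpha$, so the loss-minimizing target lies on the boundary of $R$. When $R$ has an interior, an arbitrarily small concession in loss therefore turns polynomial discrepancy into logarithmic discrepancy. At an exceptional target, all accepted cases or all rejected cases carry the same risk, and the scorer has nothing to steer with. We do not determine the exact exponent in that case.

Finally, we can say how the quality of the data sets the price of calibration.

\begin{proposition}\label{prop:quality}
In the same model, let $X\in\{0,1\}$ equal $Y$ with probability $1/2+\sigma$ given either outcome, and let $[\mu^-,\mu^+]=[1/4,3/4]$. Keep only the first term of \eqref{eq:D}. There are absolute constants $c,C>0$ such that, for $0<\sigma\le c$ and $T\ge C\sigma^{-4}$,
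\[
c\,\sigma^{-2}\le V_T\le C\sigma^{-2}\ln T .
\]
\end{proposition}

\section{A Discrepancy-Minimizing Algorithm}

The algorithm keeps a ledger of its errors. At the start of each block it converts the ledger into prices (Stage~1). During the block it learns a scoring rule that is cheap at those prices (Stage~2). Set
\[
\kappa=\frac{\eps\eta^5}{4},\qquad \delta=\frac{\eps\kappa}{12},\qquad \theta=\frac\delta3,\qquad \lambda=\frac{\theta}{2W}.
\]
Place a grid of spacing at most $\delta$, including the endpoints, on each of $I_0=[0,\bar p]$ and $I_1=[\bar p,1]$. An \emph{action} $j$ consists of a decision $d_j\in\{0,1\}$ and a grid value $v_j\in I_{d_j}$. There are $J\le1/\delta+4$ actions. Put $\rho=\eps\eta^2/(4J)$.

The action that rejects at value $\bar p$ is reported as the score $\bar p(1-1/T)$. This increases $D^*$ by at most $1$ and the total squared error by at most $2$, and we ignore it from now on.

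\subsection{Stage 1: Pricing the Ledger}

The ledger $e\in\mathbb R^{J+2}$ starts at zero. It has one coordinate for each action and two more, called $\fp$ and $\tp$. Action $j$ and outcome $y$ add to it the vector $r(j,y)$ whose only nonzero entries are
\[
r_j=y-v_j,\qquad r_\fp=(1-y)(d_j-\alpha_1),\qquad r_\tp=y(d_j-\alpha_2).
\]
Thus $D_t$ is at most the $\ell_1$ norm of the sum of the first $t$ increments. Define the potential
\[
\Phi(e)=\lambda^{-1}\sum_i\big(\cosh(\lambda e_i)-1\big).
\]

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm Stage 1} (at the start of each block).\\[2pt]
\textbf{Step 1:} If the previous block was bad, or if $\Phi(e)>T^4$, reset $e$ to zero.\\
\textbf{Step 2:} Fix prices $g_i=\sinh(\lambda e_i)$ and scales $c_j=\cosh(\lambda e_j)+\cosh(\lambda e_\fp)+\cosh(\lambda e_\tp)$.
\end{minipage}}\end{center}

We must show that a good block admits a cheap rule, whatever the prices are. Without features this is false. Nature can place the mean outcome between two grid values at which the price changes sign, so that both roundings are costly. The next lemma shows that wherever rounding is costly, it is much more profitable a short distance away. Any spread in the risks therefore pays for the rounding.

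\begin{lemma}\label{lem:tent}
Let $(v_j)$ be a grid of spacing at most $\delta$ on an interval $I\subseteq[0,1]$, including its endpoints. Let $\nu$ be a finitely supported measure on $I$ of mass at most $1$. Suppose that $\int|s-s_0|\,d\nu(s)\ge\kappa\ge12\delta$ for every $s_0$. Then for all real numbers $g_j$,
\[
\int\min_j\big[g_j(s-v_j)+\delta|g_j|+(s-v_j)^2\big]\,d\nu(s)\le4\delta^2+6\delta/\kappa .
\]
\end{lemma}

\begin{proof}
Put $\psi_j(s)=g_j(s-v_j)+\delta|g_j|$. Let $h$ be the maximum over the support of $\nu$ of $\min\{\psi_j(s):|v_j-s|\le2\delta\}$, attained at $s_0$. If $h\le6\delta/\kappa$, nearby grid values already give the claim. So assume $h>6\delta/\kappa$.

Let $s>s_0+3\delta$ be in the support, and choose $v_j\in[s_0+\delta,s_0+2\delta]$. Since $\psi_j(s_0)\ge h>0$, we must have $g_j<0$ and $3\delta|g_j|\ge h$. Hence
\[
\psi_j(s)=-|g_j|(s-v_j-\delta)\le-\frac{h}{3\delta}(s-s_0-3\delta).
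\]
The case $s<s_0-3\delta$ is symmetric, and $\min_j\psi_j(s)\le h$ at the remaining points of the support. In all cases, $\min_j\psi_j(s)\le h\big(2-|s-s_0|/(3\delta)\big)$. The integral of the right side is at most $h(2-\kappa/(3\delta))\le-h\kappa/(6\delta)<-1$. The squared term adds at most $1$.
\end{proof}

A \emph{rule} is a randomized map from values of the raw score to actions. For $g\in\mathbb R^{J+2}$, write $|g|_j=|g_j|+|g_\fp|+|g_\tp|$.

\begin{lemma}\label{lem:steer}
Let $P$ have margin $\eta$, and let $g\in\mathbb R^{J+2}$. There is a rule under which every action has probability either zero or at least $\rho$, and whose action $j$ satisfies
\[
\E_P\big[\langle g,r(j,Y)\rangle+\delta|g|_j+(Y-v_j)^2\big]\le\OPT(P)+5\eps .
\]
\end{lemma}

\begin{proof}
We sort cases into finitely many \emph{pools}, using the raw score and independent randomness. Each pool will carry a decision $d$, and its mean outcome will lie in $I_d$. We build two such poolings and mix them. Note that the margin implies $\alpha\in[\eta,1-\eta]^2$.

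\emph{An accurate pooling.} Take a calibrated score with rates $\alpha$ and squared error at most $\OPT(P)+\eps$. Pool cases by decision and grid cell. By calibration, each pool's mean lies in its cell, and predicting that mean adds at most $\delta^2$ to the squared error. Each decision has probability at least $\eta$, so its heaviest pool has mass at least $\eta/J\ge2\rho$. Merge every pool of mass below $2\rho$ into the heaviest pool with the same decision. This adds at most $2J\rho\le\eps/8$ to the squared error.

\emph{A steering pooling.} Let
\[
\alpha'=\alpha-\tfrac\eta2(\operatorname{sgn}g_\fp,\operatorname{sgn}g_\tp),\qquad
\alpha^\pm=\alpha'\pm\tfrac\eta2(-1,1).
\]
Both $\alpha^+$ and $\alpha^-$ lie in $R(P)$. Toss a fair coin to choose between classifiers with these rates, and pool cases by coin and decision. By \eqref{eq:R}, the four means lie in the required intervals. Each of $\alpha_2^+$, $\alpha_1^-$, $1-\alpha_1^+$ and $1-\alpha_2^-$ is at least $\eta$, so each pool has mass at least $\eta^2/2$. By Bayes' rule, the means of the two accepted pools differ by at least
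\[
\mu(1-\mu)(\alpha_2^+\alpha_1^--\alpha_2^-\alpha_1^+)=\mu(1-\mu)\,\eta\,(\alpha_1'+\alpha_2')\ge\eta^3/2 .
\]
The same computation, with each rate replaced by its complement, applies to the rejected pools.

\emph{The mixture.} Use the steering pooling with probability $\eps$ and the accurate one otherwise, keeping their pools distinct. Let $s$ and $d$ be the mean and the decision of a case's pool. Every pool has mass at least $\rho$, and $\E(Y-s)^2\le\OPT(P)+3\eps$. The rates of $d$ are $\alpha+\eps(\alpha'-\alpha)$, so
\[
\E[g_\fp r_\fp+g_\tp r_\tp]=-\tfrac{\eps\eta}2\big((1-\mu)|g_\fp|+\mu|g_\tp|\big)\le-\delta\big(|g_\fp|+|g_\tp|\big).
\]
For each decision $d_0$ and every $s_0$, the two steering pools give $\E[\one\{d=d_0\}|s-s_0|]\ge\eps\cdot\frac{\eta^2}2\cdot\frac{\eta^3}2=\kappa$. Apply Lemma~\ref{lem:tent} on $I_0$ and on $I_1$, and give each pool its minimizing action among those with its decision. Since $4\delta^2+6\delta/\kappa\le\eps$,
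\[
\E\big[g_j(s-v_j)+\delta|g_j|+(s-v_j)^2\big]\le2\eps .
\]
The action is a function of the pool. Therefore $\E[g_j(Y-v_j)]=\E[g_j(s-v_j)]$ and $\E(Y-v_j)^2=\E(Y-s)^2+\E(s-v_j)^2$. Adding the bounds completes the proof.
\end{proof}

\subsection{Stage 2: Learning a Rule Within the Block}

The rule of Lemma~\ref{lem:steer} depends on the whole block, so it has to be learned. On case $t$, charge action $j$ the amount
\[
\ell_t(j)=\langle g,r(j,Y_t)\rangle+(Y_t-v_j)^2+2\theta c_j .
\]
Since $|g|_j\le c_j\le|g|_j+3$ and $c_j\ge3$, we have $|\ell_t(j)|\le2c_j$. An ordinary regret bound would scale with $\max_jc_j$. That is too large, because the maximum may belong to a score that cannot be repaired in this block. We need regret that scales only with the actions of the comparator.

A \emph{policy} $u$ is a raw score $f\in\mathcal F$ together with a map from $\{1,\dots,N\}$ to actions, and $u(X)$ is the action it takes. There are $M=|\mathcal F|J^N$ policies. Let $\bar c_u$ be the largest $c_j$ over the range of the map, and put $\gamma_u=\theta/(4\bar c_u)$.

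\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm Stage 2} (for each case $t$; all $L_u$ are zero when a block starts).\\[2pt]
\textbf{Step 1:} Find the real number $z$ for which the weights $\pi_{t,u}=e^{\gamma_u(z-L_u)}/(M\bar c_u)$ sum to one.\\
\textbf{Step 2:} Draw $u$ with these probabilities and take the action $j=u(X_t)$.\\
\textbf{Step 3:} Observe $Y_t$. Add $r(j,Y_t)$ to $e$, and add $\ell_t(u'(X_t))$ to $L_{u'}$ for every policy $u'$.
\end{minipage}}\end{center}

\begin{lemma}\label{lem:regret}
On every block and for every policy $u^*$,
\[
Q:=\sum_t\sum_u\pi_{t,u}\big(\ell_t(u(X_t))-\theta c_{u(X_t)}\big)
\le\sum_t\ell_t(u^*(X_t))+\frac{4\bar c_{u^*}}\theta\big(1+\ln(M\bar c_{u^*})\big).
\]
\end{lemma}

\begin{proof}
Let $G(L)=\max_z\big[z-\frac4{\theta M}\sum_ue^{\gamma_u(z-L_u)}\big]$. The maximizer is the $z$ of Step~1. Abbreviate $\ell_u=\ell_t(u(X_t))$. Keeping $z$ fixed and using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we see that case $t$ raises $G$ by at least
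\[
\sum_u\frac{\pi_{t,u}}{\gamma_u}\big(1-e^{-\gamma_u\ell_u}\big)\ge\sum_u\pi_{t,u}(\ell_u-\gamma_u\ell_u^2)\ge\sum_u\pi_{t,u}\big(\ell_u-\theta c_{u(X_t)}\big).
\]
Initially $G(0)\ge-4/\theta$. At the end, $G(L)\le z\le L_{u^*}+\gamma_{u^*}^{-1}\ln(M\bar c_{u^*})$, because the weight of $u^*$ is at most one.
\end{proof}

\subsection{Combining the Stages}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one block. Let $e$ be the ledger after Stage~1, and let $\Phi_0$ and $\Phi_1$ be the potential at that moment and at the end of the block. Then $c_j\le3+\lambda\Phi_0\le3+T^4$. During the block, each coordinate stays within $W$ of $e_i$. The partial derivative of $\Phi$ in that coordinate therefore stays within $\lambda We^{\lambda W}\cosh(\lambda e_i)\le\theta\cosh(\lambda e_i)$ of $g_i$. So action $j$ raises $\Phi$ by at most $\langle g,r(j,Y_t)\rangle+\theta c_j$, and changes it by at most $2c_j$ in absolute value. Nature fixes $Y_t$ before the action is drawn. Hence, conditionally on the history before the block,
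\begin{equation}\label{eq:block}
\E\Big[\Phi_1+\sum_t(Y_t-\hat p_t)^2\Big]\le\Phi_0+\E Q .
\end{equation}

Suppose that the block turns out to be good. Apply Lemma~\ref{lem:steer} to the empirical law $P$ that attains $\OPT_b$. The resulting rule is a mixture of policies that use only actions of probability at least $\rho$. Each of these policies has $\bar c_{u^*}\le\E_P[c_j]/\rho$. We choose $C$ so that the hypothesis on $W$ gives
\[
\frac4{\theta\rho}\big(1+\ln M+\ln(3+T^4)\big)\le\theta W .
\]
Averaging Lemma~\ref{lem:regret} over the mixture, and using $3\theta c_j\le\delta|g|_j+3\delta$, we obtain
\[
Q\le W\,\E_P\big[\langle g,r(j,Y)\rangle+(Y-v_j)^2+3\theta c_j\big]\le W(\OPT_b+6\eps).
\]

On any block, including a bad or unfinished one, $Q$ and $\Phi_0-\Phi_1$ are both at most $2W\max_jc_j\le6W+\theta\Phi_0$. It follows that $Q-\Phi_1\le12W$. Put $\Phi'=\Phi_1\one\{\text{good}\}$. Then \eqref{eq:block} gives
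\[
\E\Big[\Phi'+\sum_t(Y_t-\hat p_t)^2\Big]\le\Phi_0+W\,\E\big[(\OPT_b+6\eps)\one\{\text{good}\}+12\cdot\one\{\text{not good}\}\big].
\]
The next block starts with potential at most $\Phi'$. Summing over blocks proves (b), and also shows that $\E\Phi'\le12T$ for each block that can be completed.

By Markov's inequality and a union bound, with probability at least $1-12/T^2$ no good block ends with $\Phi_1>T^4$. On this event there are at most $B$ resets. At all times, each coordinate of the ledger has absolute value at most $\lambda^{-1}\ln(2+2T^4)+W$. The sum of all increments up to a given time is a sum of at most $1+B$ such ledgers, each with $J+2$ coordinates. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Use a single grid on $[0,1]$, and keep the coordinates $\fp$ and $\tp$ at zero. In Lemma~\ref{lem:steer}, start the accurate pooling from $p^*$, and take $\{p^*>\mu\}$ and its complement as the steering pools. Since $\E(p^*-\mu)_+=\E(\mu-p^*)_+\ge\eta/2$, both pools have mass at least $\eta/2$, and their means differ by at least $\eta$. These bounds are stronger than the ones used there, and the rest of the argument is unchanged.
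\end{proof}

\subsection{Available Extensions}\label{sec:ext}

\subsubsection{Avoiding the enumeration of policies}
With a single raw score, run a separate copy of Stage~2 for each of its $N$ values, taking the $J$ actions as the policies. Apply Lemma~\ref{lem:regret} to each copy and add. The proof of Theorem~\ref{thm:main} then goes through for $W\ge CN\ln T$, and each case requires solving just one monotone equation with $J$ terms.

\subsubsection{Overlapping groups and unobserved outcomes}
Return to the model of Section~\ref{sec:drift}. Before each case is drawn, let nature announce which of $k$ overlapping groups contain it. Let nature also announce the case's \emph{type} $(F_0,F_1,\mu^-,\mu^+)$, chosen from a fixed finite list. Write $D^*(A)$ for the maximal discrepancy on the cases of group $A$. Calibration on all the groups is multicalibration, whose worst-case error is $\widetilde\Theta(T^{2/3})$ \cite{collina}. Informative features improve on this even when outcomes are never revealed, as happens for rejected loan applicants.

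\begin{theorem}\label{thm:overlap}
Suppose that for every type, $\alpha$ lies in $R$ and is not exceptional. A scorer who never observes an outcome can achieve $\E\max_AD^*(A)=O(\sqrt{T\ln(2k)})$. If $k=T$ is a power of two, there are groups for which every scorer has $\max_AD^*(A)=\Omega(\sqrt T)$.
\end{theorem}

\section{Conclusion}

The reconciliation of calibration with equal error rates survives arbitrary change in the population, provided that each stretch of the data permits it with a margin. It then holds on the realized record, far more precisely than sampling noise allows for a fixed score. Some limits remain. The target rates are fixed in advance, the polylogarithmic guarantee uses prompt feedback, and our constants are large and untested on data. The exact rate at exceptional targets is open.

\appendix
\section{Appendix}

The letters $c$ and $C$ now denote positive constants that may change from line to line. We always have $D^*\le2T$.

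\subsection{Proof of Corollary~\ref{cor:stoch}}
\begin{proof}
If $P$ has margin $\eta$, then every law $P'$ within a small enough total variation distance, depending only on $\eta$, has margin $\eta/2$. Indeed, the base rate and the rates of each classifier move by at most $\eta/2$. Comparing support functions shows that the convex set $S(P')$ contains the square of radius $\eta/2$ around $\alpha$. On that square, the inequalities \eqref{eq:R} for $P$ have slack at least $\eta^2/2$, and they are $1$-Lipschitz in $\mu$.

The average of nature's laws over a block lies in $\mathcal P$. For $W=\lceil C\ln T\rceil$ with $C$ large, Azuma's inequality shows that, with probability at least $1-1/T$, every block's empirical law is within the required distance of that average. Apply Theorem~\ref{thm:main} with margin $\eta/2$.
\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:rates}}

The bound in (iv) is trivial. For a rule $\pi$, let $\bar r(\pi,\mu)$ be the expected ledger increment at base rate $\mu$. It is affine in each argument, so the minimax theorem applies to the linear objectives below.

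\paragraph{Part (i).} All the laws $P_\mu$ have a common margin. Take $\eps=1/2$ and $\lambda=\delta$, recompute $g$ and $c_j$ before every case, and never reset. By Taylor's theorem, action $j$ raises $\Phi$ by at most $\langle g,r(j,Y)\rangle+\delta c_j$. For each $\mu$, Lemma~\ref{lem:steer} gives a rule for which this has expectation at most $4$. By the minimax theorem, one rule does so for all $\mu$. Playing it gives $\E\max_t\Phi(e_t)\le\sum_t\E\Phi(e_t)\le4T^2$. Jensen's inequality then yields
\begin{equation}\label{eq:log}
\E D^*\le1+(J+2)\,\delta^{-1}\ln(2+8T^2).
\end{equation}

\paragraph{Part (ii).} We use the following splitting argument.

\begin{lemma}\label{lem:split}
Let a classifier have rates $\alpha\in R$. Suppose that $F_1/F_0$ is not constant on the cases that receive decision $d$. On any sufficiently fine grid, and for every $\mu\in[\mu^-,\mu^+]$, these cases can be given exactly calibrated grid scores in $I_d$. If $\alpha$ is not exceptional, some classifier with rates $\alpha$ satisfies the hypothesis for both decisions.
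\end{lemma}

\begin{proof}
Let $m$ and $w$ be the mean and variance of $p^*$ given decision $d$. Then $m\in I_d$, and $w$ is positive and continuous in $\mu$. Take a grid whose spacing is at most $\min_\mu w$. Write $m=(1-\omega)v+\omega v'$ for adjacent grid values $v<v'$. Assign the score $v'$ with probability
\[
\omega+\omega(1-\omega)\frac{(v'-v)(p^*-m)}{w}\in[0,1],
\]
and the score $v$ otherwise. The score $v'$ has conditional probability $\omega$, and when $\omega>0$ its mean outcome is $m+(1-\omega)(v'-v)=v'$. The score $v$ is calibrated in the same way.

Multiplying the inequalities \eqref{eq:drift} gives $\alpha_2>\alpha_1$, so $F_0\ne F_1$. If $\alpha$ is interior to $S$, it is attained by mixing some classifier with a fair coin, and both decisions then occur at every $x$. Otherwise $\alpha$ is on the ROC curve and is attained by a likelihood ratio test. If the ratio were constant on either side of that test, $\alpha$ would be exceptional.
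\end{proof}

So for non-exceptional $\alpha\in R$, each $\mu$ has a rule with $\bar r(\pi,\mu)=0$. By the minimax theorem,
\begin{equation}\label{eq:halfspace}
\text{for every $g$ there is a rule $\pi$ with }\langle g,\bar r(\pi,\mu)\rangle\le0\text{ for all }\mu\in[\mu^-,\mu^+].
\end{equation}
Following Blackwell, play this rule with $g=e$. Then $\|e_t\|_2^2+2(T-t)$ is a nonnegative supermartingale, so $\Prb(\max_t\|e_t\|_2\ge x)\le2T/x^2$. Integrating gives $\E D^*=O(\sqrt T)$.

\paragraph{Part (iii).} Make all decisions with one fixed classifier of rates $\alpha$. The coordinates $\fp$ and $\tp$ are then martingales, and they contribute $O(\sqrt T)$. If $F_1/F_0$ is not constant on one side, treat that side as in part (ii), using only rules that agree with the classifier.

On any remaining side, run the forecaster of \cite{dagan}, whose expected error at time $T$ is at most some $K=O(T^{2/3-c_0})$. Its error ever reaches $x$ with probability at most $2K/x$. Indeed, an adversary could then preserve half of that error by playing only ones or only zeros. The expected maximum of the error is therefore $O(K\log T)$.

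On the accepted side, raise forecasts below $\bar p$ to $\bar p$. Over the affected cases, $\sum(Y_t-\bar p)$ is at most the original calibration error. It is also at least a martingale with bounded increments, because accepted outcomes have conditional mean at least $\bar p$. So the modification at most doubles the error and adds $O(\sqrt T)$ to its expected maximum. The rejected side is symmetric.\qed

\subsection{Lower Bounds in Parts (i), (ii) and (iv) of Theorem~\ref{thm:rates}}

In this subsection nature holds the base rate fixed.

\paragraph{Part (i).} Since $F_0$ and $F_1$ are positive, each case is misclassified with conditional probability at least some $c\in(0,1)$. Divide time into stretches of length $m=\lfloor\ln T/(2\ln(1/c))\rfloor$. Each stretch is entirely misclassified with conditional probability at least $T^{-1/2}$, so with probability tending to one, some stretch is. During that stretch $e_\fp-e_\tp$ rises by at least $m\min(1-\alpha_1,\alpha_2)$. Thus $\E D^*=\Omega(\log T)$.

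\paragraph{Parts (ii) and (iv).} Suppose first that the first inequality in \eqref{eq:drift} is tight or fails. Take $\mu=\mu^-$ and
\[
\xi_t=\bar p\alpha_1(1-Y_t)-(1-\bar p)\alpha_2Y_t
=\hat y_t(\bar p-Y_t)-\bar p(1-Y_t)(\hat y_t-\alpha_1)+(1-\bar p)Y_t(\hat y_t-\alpha_2).
\]
Accepted cases have $\hat p_t\ge\bar p$, so $\sum_t\xi_t\le D_T$. The $\xi_t$ are i.i.d.\ and nondegenerate. Their mean is zero if the inequality is tight and positive if it fails, which gives $\E D_T=\Omega(\sqrt T)$ and $\Omega(T)$ respectively. The second inequality is symmetric, with $\mu=\mu^+$.

It remains to treat $\alpha$ outside the interior of $S$. Choose $a\ne0$ with $\langle a,\alpha-\alpha'\rangle\ge0$ for all $\alpha'\in S$, and with a positive lower bound if $\alpha\notin S$. Put
\[
\xi_t=a_1\frac{1-Y_t}{1-\mu}(\alpha_1-\hat y_t)+a_2\frac{Y_t}\mu(\alpha_2-\hat y_t),\qquad \Xi_t=\sum_{\tau\le t}\xi_\tau .
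\]
Then $|\Xi_t|\le CD_t$, and the conditional mean of $\xi_t$ is $\langle a,\alpha-\alpha'\rangle$ for some $\alpha'\in S$. This settles the case $\alpha\notin S$.

On the boundary, $\xi_t$ is bounded, its conditional mean is nonnegative, and its conditional second moment is at least $c$. Let $\tau$ be the first time that $|\Xi_t|\ge x$, capped at $T$. Until then, $(\Xi_t+x)^2$ gains at least $c$ per step in expectation. Hence $c\,\E\tau\le(2x+C)^2$. If $x$ is a small multiple of $\sqrt T$, then $\Prb(\tau<T)\ge1/2$ for large $T$.\qed

\subsection{A Lower Bound for Scorers Who Cannot Steer}

The next lemma is a version of the sign-preservation reductions of \cite{qv,dagan}. We prove it because we need an arbitrary interval, and a scorer who influences which cases count.

Divide a closed interval $I\subset(0,1)$ into $n$ cells of width $\Delta$. Let $z_1,\dots,z_m$ be a random sequence of cells with $\E m<\infty$. We say that this path has \emph{survival probability} $\varphi$ if, given any prefix $z_1,\dots,z_i$, each of the following events has probability at least $\varphi$: all later cells lie strictly right of $z_i$; all later cells lie strictly left of $z_i$.

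Nature draws the path secretly and plays one \emph{epoch} for each $z_i$, without reference to later cells. Some cases are \emph{counted}, and this is determined before the outcome is revealed. In epoch $i$, a counted outcome has conditional mean $q_t$ in the middle third of $z_i$, given the past, the path, the features and the score.

\begin{lemma}\label{lem:epochs}
Nature has a rule for ending epochs with the following property. Stop when the last epoch ends, or at time $T$ if that is sooner. Let $\mathcal E$ be the calibration error on counted cases, $K$ the number of completed epochs, and $Z$ the number of counted cases. With constants depending only on $I$,
\[
\E\mathcal E\ge c\,\varphi\,n\,\E K,\qquad \E Z\le Cn^2\,\E m .
\]
\end{lemma}

\begin{proof}
Let $e(v)$ be the running sum of $Y_t-v$ over counted cases with score $v$. Put
\[
U^+(x)=\sum_{v<x}e(v)_+,\qquad U^-(x)=\sum_{v\ge x}(-e(v))_+ .
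\]
Given the path, Jensen's inequality shows that $U^+(x)$ is a submartingale while $q_t\ge x$, and that $U^-(x)$ is a submartingale while $q_t\le x$.

In an epoch with cell $[l,r)$, let $O=U^+(l)+U^-(r)$ and $H=\sum_{v\in[l,r)}|e(v)|$. Let $\Gamma\ge0$ be the sum so far in the epoch of the conditional expected increments of $O$, given the features and the score. Put $b=\min_{q\in I}q(1-q)$ and $w=b/(4\Delta)$. End the epoch, possibly at once, when $H+\Gamma\ge w$. If the epoch contains any case, it ends with $H+\Gamma\le w+1$.

\emph{Error.} Split the final value of $H+\Gamma$ in epoch $i$ as $a_i^++a_i^-$. Here $a_i^+$ is the sum of the positive errors inside the cell and the expected increments of $U^+(l)$, and $a_i^-$ is the rest. Both are nonnegative, and we set both to zero for epochs that never begin. Given the path, $U^+(r)$ at the end of epoch $i$ exceeds $U^+(l)$ at its start by at least $a_i^+$ in expectation.

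Consider the indices $i$ for which all later cells lie to the right. Their cells increase strictly, and after each such epoch its $U^+(r)$ remains a submartingale. Chaining these inequalities shows that the expected final total of positive errors is at least the expected sum of $a_i^+$ over these indices. Given $z_1,\dots,z_i$, the variable $a_i^+$ is independent of the rest of the path. That sum therefore has expectation at least $\varphi\sum_i\E a_i^+$. Adding the symmetric bound for negative errors gives $\E\mathcal E\ge\varphi w\,\E K$.

\emph{Duration.} A counted case scored inside the cell raises $\sum_{v\in[l,r)}e(v)^2$ by at least $b-2w\Delta=b/2$ in expectation. A nonempty epoch ends with this sum at most $(w+1)^2$. So there are at most $2(w+1)^2\,\E m/b$ such cases in expectation.

A counted case scored outside the cell raises
\[
\sum_{v<l}e(v)-\sum_{v\ge r}e(v)=2O+H-\sum_v|e(v)|
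\]
by at least $\Delta/3$ in expectation. Over one epoch, $2O+H$ gains at most $2(w+1)$ in expectation. The changes in $\sum_v|e(v)|$ telescope over epochs to $\mathcal E\ge0$. So there are at most $6(w+1)\,\E m/\Delta$ such cases in expectation. Both $w$ and $1/\Delta$ are of order $n$.
\end{proof}

\subsection{Lower Bound in Part (iii) of Theorem~\ref{thm:rates}}

\begin{proof}
By symmetry, assume that $\alpha_2=\Lambda\alpha_1$, where $\Lambda=\max_xF_1(x)/F_0(x)$. Count a case if it is accepted and has likelihood ratio $\Lambda$. Its conditional mean is then $q(\mu_t)=\Lambda\mu_t/(1-\mu_t+\Lambda\mu_t)$. Let $I=q([\mu^-,\mu^+])$. In each epoch, nature chooses $\mu_t$ so that $q(\mu_t)$ is the midpoint of the cell.

We use a recursive path $\mathcal W(a,b)$ modeled on the oblivious strategy of \cite{dagan}. It is empty if $b<0$ or $b>a$, and it is a single cell if $a=b=0$. Otherwise, lay out three adjacent zones. Run $\mathcal W(a-1,b-1)$ in the middle zone. Then toss a fair coin to select the left or right zone, and run $\mathcal W(a-1,b)$ there. Induction on $a$ shows that the path has length $m=\binom ab$, lives on $n=\binom ab2^{a-b}$ cells, has survival probability $2^{-b}$, and travels a total distance of at most $an$ cells. In particular, the total variation of $(\mu_t)$ is at most $Ca$.

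Let $Z'$ be the number of accepted but uncounted cases up to the stopping time of Lemma~\ref{lem:epochs}. Then $\mathcal E\le D^*+Z'$. If the scorer would accept the value $x$ with probability $h_t(x)$, then
\[
\xi_t=\frac{\Lambda(1-Y_t)(\hat y_t-\alpha_1)}{1-\mu_t}-\frac{Y_t(\hat y_t-\alpha_2)}{\mu_t}
\]
has conditional mean $\sum_xh_t(x)(\Lambda F_0(x)-F_1(x))$. This is at least $c$ times the conditional probability that case $t$ is accepted but uncounted. Summation by parts bounds every partial sum of the $\xi_t$ by $C(1+a)D^*$. Hence
\begin{equation}\label{eq:uncounted}
\E[D^*+Z']\le C(1+a)\,\E D^* .
\end{equation}

Take $a=7b$, and let $b$ be the largest integer for which the duration bound in Lemma~\ref{lem:epochs} is at most $\alpha_1T/8$. With $\chi=7\log_27-6\log_26=4.1417\ldots$, Stirling's formula gives
\[
m=2^{(\chi+o(1))b},\qquad T=2^{(3\chi+12+o(1))b},\qquad 2^{-b}nm=2^{(2\chi+5+o(1))b}.
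\]
Note that $(2\chi+5)/(3\chi+12)>0.543$. If all epochs are completed with probability at least $1/2$, the lemma gives $\E[D^*+Z']\ge\E\mathcal E=\Omega(T^{0.543})$.

Otherwise, with probability at least $1/4$, time runs out while $Z\le\alpha_1T/2$. At least $\alpha_1T-D_T$ cases are accepted by time $T$, so on this event $D^*+Z'\ge\alpha_1T/2$. In either case, \eqref{eq:uncounted} and $a=O(\log T)$ give $\E D^*=\Omega(T^{0.54})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quality}}
\begin{proof}
By Bayes' rule, $p^*(1)$ and $p^*(0)$ lie on opposite sides of $\mu$, with $|p^*(x)-\mu|=2\sigma\mu(1-\mu)/\Prb(X=x)$. For $\sigma\le1/4$, it follows that $|p^*-\mu|\le2\sigma$, and that $\E|p^*-s_0|\ge3\sigma/8$ for every $s_0$.

For the upper bound, apply Lemma~\ref{lem:tent} on $[0,1]$ to the law of $p^*$, with $\kappa=3\sigma/8$ and $\delta=\kappa/12$. This takes the place of Lemma~\ref{lem:steer} in the proof of \eqref{eq:log}, and both $J$ and $1/\delta$ are $O(1/\sigma)$.

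For the lower bound, divide $[1/4,3/4]$ into $n=\lfloor1/(24\sigma)\rfloor$ cells, and count every case. When $\mu_t$ is the midpoint of a cell, $p^*$ lies in its middle third. Let the path be a simple random walk, started at a middle cell and stopped when it leaves the $n$ cells. By the gambler's ruin formulas, it has survival probability $1/(2n)$ and $\E m\le(n+1)^2/4$. By Kolmogorov's inequality, $m\ge cn^2$ with probability at least $3/4$. When $T\ge Cn^4$, the duration bound shows that all epochs are completed with probability at least $3/4$. Thus $\E K\ge cn^2$, and Lemma~\ref{lem:epochs} gives $\E D^*\ge cn^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}
\begin{proof}
Take a grid fine enough that \eqref{eq:halfspace} holds for every type. For the current type, choose $x$ with $F_0(x)\ne F_1(x)$. Then
\[
\tilde\mu_t=\frac{\one\{X_t=x\}-F_0(x)}{F_1(x)-F_0(x)}
\]
is a bounded, unbiased estimate of $\mu_t$. Keep an estimated ledger $\tilde e_A$ for each group. If case $t$ belongs to $A$, add $\bar r(\pi_t,\tilde\mu_t)$ to this ledger, where $\pi_t$ is the rule in use and $\bar r$ is extended affinely. The true and estimated ledgers differ by martingales with bounded increments. By Azuma's maximal inequality and a union bound, the largest difference has expectation $O(\sqrt{T\ln(2k)})$.

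Put $\lambda=\sqrt{\ln(2k)/T}$. We may assume that $\lambda\le1$, since the claim is otherwise trivial. Before looking at $X_t$, choose $\pi_t$ by \eqref{eq:halfspace} with $g_i=\sum_{A\ni t}\sinh(\lambda\tilde e_{A,i})$. By Taylor's theorem, the conditional expectation of $\sum_{A,i}\cosh(\lambda\tilde e_{A,i})$ grows by a factor of at most $1+C\lambda^2$ per case. The maximal inequality for nonnegative supermartingales gives
\[
\Prb\Big(\max_{t,A,i}|\tilde e_{A,i}|\ge y\Big)\le2k(J+2)\,e^{C\lambda^2T-\lambda y}.
\]
Integrating proves the upper bound.

For the lower bound, let $H$ be a $T\times T$ Hadamard matrix whose first row is all ones, and let $A_i=\{t:H_{it}=1\}$. Put $z_t=\hat y_t-\alpha_1(1-Y_t)-\alpha_2Y_t$, so that $|z_t|\ge c$. Since $(Hz)_i=2\sum_{t\in A_i}z_t-\sum_{t\in A_1}z_t$, we obtain
\[
3\max_iD^*(A_i)\ge\|Hz\|_\infty\ge\|Hz\|_2/\sqrt T=\|z\|_2\ge c\sqrt T.\qedhere
\]
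\end{proof}

\end{document}
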